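# Differentially Private Release of Threshold Functions on Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Nissim, Stemmer and Vadhan showed that releasing threshold functions over an ordered domain $X$ with $(\varepsilon,\delta)$-differential privacy takes $\Omega(\log^*|X|)$ samples. This is now known to be nearly optimal. We extend their theorem to rows with $d$ attributes from $X$, where the thresholds of every attribute must be released.

Earlier results place the sample complexity between $\Omega(\sqrt d+\log^*|X|)$ and $\tilde O(\sqrt d\cdot\log^*|X|)$. We show that neither bound is tight. We prove a lower bound of $\Omega(\sqrt{d\log^*|X|}+\log^*|X|)$, and we give an algorithm that uses $\tilde O(\sqrt{d\log^*|X|}+d^{1/4}\log^*|X|)$ samples. The sample complexity is therefore $\tilde\Theta(\sqrt{d\log^*|X|})$ whenever $d\ge(\log^*|X|)^2$.

The algorithm rests on two results of separate interest. One finds a reproducible interior point from $\tilde O(\log^*|X|)$ samples. The other privately runs many reproducible algorithms on the same data at a lower cost than composition gives.

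## 1 Introduction

Differential privacy [DMNS06] protects the individuals in a dataset at a cost in the number of samples. Two sources of this cost are well understood in isolation. One is the size of the domain: approximating the distribution function of one attribute with values in $X$ takes $\Omega(\log^*|X|)$ samples [BNSV15]. The other is the number of attributes: approximating the means of $d$ binary attributes takes $\Omega(\sqrt d)$ samples [BUV14, SU16]. This paper studies how the two costs combine.

### 1.1 Differential Privacy

**Definition 1.1.** A randomized algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for every event $E$ and all databases $D,D'$ that differ in one row.

In the introduction we take $\varepsilon=0.1$ and $\delta=(128n)^{-2}$, where $n$ is the number of rows. The statements also hold for smaller $\delta$ with $\log(1/\delta)=\operatorname{polylog}n$. Accuracy and failure probability are small constants, and $\tilde O$ hides powers of $\log(d\log^*|X|)$.

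### 1.2 Private Query Release

Let each row be a point of $X^d$. The class $\mathrm{THRESH}_{X,d}$ has one query for each attribute $j$ and each $a\in X$. It asks for the fraction of rows $x$ with $x_j\le a$. Releasing this class means approximating all $d$ marginal distribution functions.

For $d=1$, a sequence of algorithms [BNS13, BNSV15, KLMNS20] led to the bound $\tilde O(\log^*|X|)$ of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23]. Advanced composition [DRV10] then gives $\tilde O(\sqrt d\log^*|X|)$ for general $d$. The known lower bounds give only the sum $\Omega(\sqrt d+\log^*|X|)$. We show that the costs do more than add.

**Theorem 1.2.** For every $d$ and every sufficiently large $X$, privately releasing $\mathrm{THRESH}_{X,d}$ requires $\Omega(\sqrt{d\log^*|X|}+\log^*|X|)$ samples.

The case $d=1$ is the main theorem of [BNSV15]. We also show that the costs do less than multiply.

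**Theorem 1.3.** The class $\mathrm{THRESH}_{X,d}$ can be privately released from $\tilde O(\sqrt{d\log^*|X|}+d^{1/4}\log^*|X|)$ samples.

For example, let $r=\log^*|X|$ and $d=r^c$ with $c\ge2$. The exponent of $r$ in the sample complexity was known to lie between $c/2$ and $c/2+1$. It equals $(c+1)/2$. By the equivalence of query release and distribution learning [BNSV15], the same bounds hold for learning all $d$ marginals of a distribution in Kolmogorov distance.

### 1.3 Techniques

Following [BNSV15], we work with the *interior point problem*: output a point between the smallest and the largest input. The lower bound concatenates their interior point fingerprinting code with a code of Tardos type [Tar08] over an alphabet of size $\Theta(\log^*|X|)$. That large alphabets shorten fingerprinting codes is known [BS11], and our analysis follows the pattern of [DSSUV15].

For the upper bound we first set privacy aside and ask for reproducibility, in the spirit of [ILPS22].

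**Theorem 1.4 (informal).** From $\tilde O(\log^*|X|)$ random elements of a set $U\subseteq X$ and a random seed, one can compute an interior point of $U$ that, with high probability, depends only on $U$ and the seed.

The general conversion from privacy to reproducibility [BGH+23] squares the sample size. To avoid this loss, we describe the output by a chain of choices, one for each of $O(\log^*|X|)$ domain reductions. The reductions use depths in a binary tree and heavy paths, as in [BNSV15, KLMNS20, CLNSS23]. A choice supported by a $\rho$ fraction of the data costs about $1/\rho$ samples. We show that some chain has nearly linear total cost, and we find one by a midpoint recursion like Savitch's [Sav70].

We then run such an algorithm on every attribute. In each run the *average* row has very little influence. We delete rows at a rate that grows with their influence, as in individual privacy accounting [KMS21, FZ21]. Here, however, the influence of a row depends on the other rows, so the deletions could themselves leak information. We control this by randomizing the deletions and charging for second-order influences.

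### 1.4 Related Work

Direct-sum theorems for private learning [BNSV15, DS26] add the costs of instances held by *disjoint* sets of individuals. In our problem every individual takes part in every instance. Recent lower bounds for continual counting [BDL26, HL26] concern one attribute at high accuracy, whereas our results apply at constant accuracy. Releasing the usual answer of an algorithm on subsamples goes back to [NRS07, ST13]. Blanc [Bla23] proves generalization, though not privacy, for many adaptive subsampling queries.

## 2 Preliminaries

We write $[N]=\{0,\dots,N-1\}$ and $\log=\log_2$. The set $U_p$ contains each element of $U$ independently with probability $p$. Vector norms without a subscript are Euclidean.

The squared Hellinger distance is $\mathsf h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$, and $d_{TV}\le\sqrt2\,\mathsf h$.

**Lemma 2.1.** Consider two processes that make a bounded sequence of random choices. Suppose that along every possible history of the first, the values $\mathsf h^2$ between the two conditional laws of the next choice sum to at most $s$. Then the laws of the full histories satisfy $\mathsf h^2\le s$.

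*Proof.* By backward induction, $1-\mathsf h^2=\sum\sqrt{PQ}$ is at least the minimum of $\prod_t(1-\mathsf h_t^2)$ over these histories. ∎

We use *correlated sampling* [KT02, Hol07]. On any finite set there is a map $\mathrm{CS}(P,\xi)$, with a random seed $\xi$, that has law $P$ and satisfies $\Pr[\mathrm{CS}(P,\xi)\ne\mathrm{CS}(Q,\xi)]\le2d_{TV}(P,Q)$.

We also need two elementary facts about random subsets.

**Lemma 2.2.** Suppose $0\le N(S+u)-N(S)\le1$ for all $S,u$, and let $M(\theta)=\mathbb E N(U_\theta)$. Then $\operatorname{Var}N(U_\theta)\le\theta M'(\theta)$. If $\theta\le1/2$, then $\mathbb E e^{N(U_\theta)}\le e^{M(2\theta)}$.

*Proof.* Let $\Delta_u=N(U_\theta+u)-N(U_\theta-u)$. The Efron–Stein inequality bounds the variance by $\theta\sum_u\mathbb E\Delta_u^2\le\theta\sum_u\mathbb E\Delta_u=\theta M'(\theta)$.

For one element, the second claim is $\ln(1-\theta+\theta e^a)\le2\theta a$ for $a\in[0,1]$. Apply this to one element at a time, noting that partial averages of $N$ satisfy the same hypothesis. ∎

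For a function $v$ on sets and $R\subseteq U$, let $\partial_Rv(U)=\sum_{R'\subseteq R}(-1)^{|R'|}v(U\setminus R')$.

**Lemma 2.3.** Let $g$ map sets to vectors of norm at most $1$, let $p\le1/2$, and let $v(U)=\mathbb Eg(U_p)$. Then $\|\partial_Rv(U)\|\le(2p)^{|R|}$, and for every $k$ and $u\in U$,
$$\sum_{|R|=k}\|\partial_Rv(U)\|^2\le(2p)^k,\qquad\sum_{|R|=k,\ u\notin R}\|\partial_{R+u}v(U)\|^2\le(2p)^{k+2}.$$

*Proof.* The vector $\partial_Rv(U)$ is $p^{|R|}$ times the expected mixed difference of $g$ in the coordinates $R$. This gives the first bound. It also shows that $\partial_Rv(U)$ is $(p/(1-p))^{|R|/2}$ times the $p$-biased Fourier coefficient of $g$ at $R$, so Parseval's identity gives the second. For the third, apply the second to $S\mapsto(g(S+u)-g(S))/2$ on $U-u$. ∎

## 3 The Interior Point Problem

### 3.1 Definition

**Definition 3.1.** An algorithm $M:(X^d)^n\to X^d$ solves the *$d$-fold interior point problem* if, for every database $D$ and every $j$,
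$$\Pr\big[\min_iD_{ij}\le M(D)_j\le\max_iD_{ij}\big]\ge3/4.$$

### 3.2 Lower Bound

**Theorem 3.2.** Let $X$ be sufficiently large, $q=\lfloor\frac13\log^*|X|\rfloor$, $0<\varepsilon\le1$ and $\delta\le(128n)^{-2}$. Every $(\varepsilon,\delta)$-differentially private algorithm for the $d$-fold interior point problem has $n\ge\sqrt{dq}/(64\varepsilon)$.

The first ingredient forces an algorithm to reveal one of $q$ secret points. It is the code of [BNSV15, Appendix B] with a different base case.

**Lemma 3.3.** Let $b\ge2$, $N_1=b$ and $N_{q+1}=b^{N_q}$. There are jointly random codewords $a_1,\dots,a_q\in[N_q]$ and a map $\mathrm{Trace}:[N_q]\to\{1,\dots,q,\bot\}$ such that:

1. $\mathrm{Trace}(z)\ne\bot$ whenever $\min_ka_k\le z\le\max_ka_k$.
2. For every $y$, an algorithm that sees all codewords except $a_y$ outputs a $z$ with $\mathrm{Trace}(z)=y$ with probability at most $1/b$.

*Proof.* For $q=1$, choose $a_1$ uniformly. Let $\mathrm{Trace}(z)$ be $1$ if $z=a_1$, and $\bot$ otherwise.

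Given a code $(a',\mathrm{Trace}')$ for $q$, let $a_{q+1}$ be a uniform string of $N_q$ digits in base $b$. For $k\le q$, let $a_k$ be its first $a'_k$ digits followed by zeros. To trace $z$, compute the length $\ell$ of its common prefix with $a_{q+1}$. Return $q+1$ if $\ell>\max a'_k$, and $\mathrm{Trace}'(\ell)$ otherwise.

All codewords share their first $\min a'_k$ digits, and so does every point between them. This gives item 1. The codewords $a_1,\dots,a_q$ are independent of digit $1+\max a'_k$ of $a_{q+1}$, which gives item 2 for $y=q+1$. For $y\le q$, an attacker on the smaller code can draw $a_{q+1}$, simulate the given algorithm and output $\ell$. ∎

*Proof of Theorem 3.2.* We may assume $\delta=(128n)^{-2}$. Take $b=4q$. Since $N_{k+1}\le2^{2^{N_k}}$, we have $\log^*N_q\le\log^*b+2q<\log^*|X|$. Identify $[N_q]$ with an initial segment of $X$, and trace all other points to $\bot$.

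Generate each attribute $j$ independently, as follows. Draw a code $(a^j,\mathrm{Trace}^j)$ and a uniform $s^j\in[0,1]^q$. Each row $i$ draws a label $k_{ij}$, equal to $k$ with probability $(s^j_k)^2/\|s^j\|^2$, and receives the value $a^j_{k_{ij}}$. Let $y_j=\mathrm{Trace}^j(M(D)_j)$. Define $\phi(s,k,\bot)=0$ and
$$\phi(s,k,y)=(1-s_y)\frac{\partial}{\partial s_y}\ln\frac{s_k^2}{\|s\|^2}=2(1-s_y)\left(\frac{\mathbf 1[k=y]}{s_y}-\frac{s_y}{\|s\|^2}\right).$$
The score of row $i$ is $Z_i=\sum_j\phi(s^j,k_{ij},y_j)$.

*Accuracy makes the scores large.* Fix $j$, and let $f_y(s)=\Pr[y_j=y\mid s^j=s]$. The value $y_j$ depends on $s^j$ only through the labels. Differentiating their likelihood and integrating by parts gives
$$\sum_i\mathbb E\phi(s^j,k_{ij},y_j)=\sum_y\mathbb E\Big[(1-s_y)\frac{\partial f_y}{\partial s_y}\Big]=\sum_y\mathbb E\big[f_y-f_y|_{s_y=0}\big].$$
Item 1 of the lemma gives $\sum_y\mathbb Ef_y\ge3/4$. When $s_y=0$, no row has label $y$, so item 2 gives $f_y\le1/b$. Hence $\sum_i\mathbb EZ_i\ge d/2$.

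*Privacy makes the scores small.* By the AM–GM inequality, $\mathbb E\|s\|^{-2}\le(1-2/q)^{-q}/q\le16/q$. Define $Z_i'$ like $Z_i$, but run $M$ with row $i$ replaced by a fixed row. Given everything except the labels of row $i$, the terms of $Z_i'$ are independent, with mean zero and variance at most $4/\|s^j\|^2$. So $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le64d/q$.

Also $|\phi(s,k,y)|\le2/s_k$, and a random label $k$ has $\mathbb Es_k^{-2}=q\,\mathbb E\|s\|^{-2}\le16$. So $\mathbb EZ_i^2\le64d^2$.

Integrating the privacy inequality over both tails up to $B=8d/\sqrt\delta$ gives
$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\varepsilon-1)\mathbb E|Z_i'|+2\delta B+\frac{\mathbb EZ_i^2+\mathbb EZ_i'^2}{B}\le16\varepsilon\sqrt{d/q}+32d\sqrt\delta.$$
Summing over $i$ yields $d/2\le16\varepsilon n\sqrt{d/q}+d/4$. ∎

### 3.3 A Reproducible Algorithm

Let $X_j=[2^{\ell_j}]$, where $\ell_0$ is given and $\ell_{j+1}=\lceil\log(\ell_j+1)\rceil$. Let $r\ge1$ be least with $\ell_r\le2$, so $r=O(\log^*|X_0|)$.

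A *cut* at level $j$ is an integer $0\le y\le2^{\ell_j}$. Its two sides are $\{x<y\}$ and $\{x\ge y\}$. A cut at level $0$ is *$\gamma$-balanced* for $U\subseteq X_0$ if each side contains at least $\gamma|U|$ points of $U$.

**Theorem 3.4.** There are constants $C,\gamma>0$ such that the following holds for every $X_0$, integer $L\ge C$ and $0<\theta\le1/L$. There are a rate $p\le3L^{12}\theta$ and a randomized algorithm $\mathit{Split}_\xi$, with an additional seed $\xi$, that returns a cut or $\bot$. For every $U\subseteq X_0$ with $CrL\le\theta|U|\le2^{L/10}$:

1. For every $\xi$, any cut that $\mathit{Split}_\xi(U_p)$ returns with probability above $1/2$ is $\gamma$-balanced for $U$.
2. With probability at least $1/2$ over $\xi$, some cut is returned with probability at least $0.9$.

For the rest of this section fix such a $U$, write $m=\theta|U|$, and take $C$ sufficiently large.

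#### 3.3.1 Reducing the domain

View $X_j$ as the leaves of a complete binary tree, and identify a node with its interval of leaves. Write $\bar I$ for the sibling of $I$. Depths in this tree are elements of $X_{j+1}$.

Given a multiset $D$ over $X_j$, let $e(I)=(|D\cap I|-L)_+$. Form a multiset $\Phi(D)$ over $X_{j+1}$ in which each node $I$ contributes
$$e(I)-\sum_{J\text{ a child of }I}e(J)\ \ge0$$
copies of its depth. Adding a point $x$ to $D$ adds at most one element to $\Phi(D)$ and removes none. Indeed, the new element is the depth of the deepest ancestor of $x$ that already held at least $L$ points, if there is one.

Put $D_0(S)=S$ and $D_{j+1}(S)=\Phi(D_j(S))$. Every count $|D_j(S)\cap B|$ then satisfies the hypothesis of Lemma 2.2. For $j<r$, define a measure on $X_j$ by
$$\nu_j(B)=\int_0^Le^{-s}\,\mathbb E|D_j(U_{s\theta})\cap B|\,ds.$$
Each $\nu_j$ has mass at most $m$. The measure $\nu_0$ is uniform on $U$ and has mass at least $m/2$. Averaging over the sampling rate makes these measures easy to estimate.

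**Lemma 3.5.** Let $\zeta=L^{-4}$. For some $p\le3L^{12}\theta$, one can compute from $U_p$ nonnegative functions $\hat\nu_j$ on intervals, monotone under inclusion, such that with probability at least $1-2^{-L/2}$,
$$\Big|\sqrt{\hat\nu_j(B)}-\sqrt{\nu_j(B)}\Big|\le\zeta\quad\text{for all }j<r\text{ and all intervals }B.\tag{1}$$

*Proof.* Give each point a uniform time in $[0,1]$, and let $U_{s\theta}$ consist of the points with time at most $s\theta$. Put $N_s=|D_j(U_{s\theta})\cap B|$ and $M(s)=\mathbb EN_s$. The estimator $\int_0^Le^{-s}N_s\,ds$ is unbiased. By Cauchy–Schwarz, Lemma 2.2 and integration by parts, its variance is at most
$$\int_0^Le^{-s}sM'(s)\,ds\le L\nu_j(B)+L^2me^{-L}\le L\nu_j(B)+e^{-L/2}.$$

Average $L^{10}$ independent copies. By Chebyshev's inequality, with probability at least $0.9$ the error is at most $4L^{-4.5}\sqrt{\nu_j(B)}+4e^{-L/4}$. The square roots then differ by at most $4L^{-4.5}+2e^{-L/8}\le\zeta/2$. Let $\hat\nu_j(B)$ be the median of $2L+1$ such averages, using the same times for all $B$. It is monotone in $B$, and for fixed $B$ it misses this bound with probability at most $2^{-L}$.

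Partition $X_j$ into $O(m/\zeta^2)$ intervals, each a single point or of mass at most $\zeta^2/8$. Over all levels there are at most $2^{L/2}$ unions of consecutive parts, and we take a union bound over them. Every interval lies between two such unions whose masses differ by at most $\zeta^2/4$. Monotonicity now gives (1).

A point is used only if one of its $L^{10}(2L+1)$ times is at most $L\theta$. Let $p$ be the probability of this event. Given $U_p$, draw the times of its points conditioned on that event. ∎

#### 3.3.2 Chains of cuts

A *step* from a cut $y\ge1$ at level $j+1$ chooses a node $I$ of depth $y$ at level $j$ and a sign $\sigma_j\in\{\text{left},\text{right}\}$. It arrives at the cut at that end of $I$. A *chain* is a sequence of consecutive steps. A *full chain* chooses a non-root starting node at some level below $r$, starts at one of its ends, and continues to level $0$.

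For $w=\nu$ or $w=\hat\nu$, define the costs
$$\mathrm{start}(I)=\frac1{\min\{w(I),w(\bar I)\}},\qquad\mathrm{step}(I)=\frac1{w(I)}\max_{J\supseteq I}\max\Big\{1,\frac{2w(\bar J)}{w(J)}\Big\}^L,$$
$$\mathrm{end}(y)=\frac{w(X_0)}{\min\{w(x<y),\,w(x\ge y)\}}.$$
Here $J$ ranges over non-root nodes, and a zero denominator gives infinite cost. A chain pays its step costs, and also the end cost if it ends at level $0$. A full chain pays the start cost as well.

**Observation 3.6.** Assume (1), and let $W=O(1)$. If a chain costs at most $W$ under $\nu$ or under $\hat\nu$, then its two costs agree within a factor $1\pm O(L\zeta\sqrt W)$.

*Proof.* Write the inner maximum as $\max\{w(J),2w(\bar J)\}/w(J)$. Every numerator and denominator that depends on $w$ is then at least $1/W$, and its square root moves by at most $\sqrt2\zeta$. ∎

The *heavy path* at level $j$ always takes the child of larger $\nu_j$-mass, with ties broken arbitrarily. Let $z_j$ be its leaf, and let $g_j(x)$ be the depth of the lowest common ancestor of $x$ and $z_j$. The node of depth $y$ on the heavy path is $\{x:g_j(x)\ge y\}$. Under $\nu$, step costs are non-decreasing along the heavy path, and a step off it costs at least $2^L/m>m$.

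**Lemma 3.7.** Under $\nu$, some full chain costs at most an absolute constant $C_0$.

The idea is to follow two typical points through the reductions until a node of substantial mass separates them. We then keep a cut between them on the way back.

*Proof.* At level $j$, walk down the heavy path as long as the next node has at least twice the mass of its sibling. The siblings of the visited nodes are *side cells*. The children of the last visited node, if it has any, are *terminal cells*. The cells partition $X_j$, except for the leaf $z_j$ when the walk reaches it. Every cell has mass at most $2m/3$, and its sibling has at least half its mass. Call a cell *large* if its mass is at least $e^{-21}$, and *small* otherwise.

For $u\in U$, put $x_0(u)=u$ and $x_{j+1}(u)=g_j(x_j(u))$. Let $i(u)$ be the first level at which $x_j(u)$ lies in a large cell, or $r$ if there is none.

*The measures follow most points.* Given $S\subseteq U$, put $S_0=S$. Let $S_{j+1}$ consist of the $u\in S_j$ with $i(u)>j$ such that $x_j(u)$ lies in a side cell holding at most $L$ elements of $D_j(S)$, whose sibling holds at least $L$.

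The parent of such a cell contributes one copy of its depth to $D_{j+1}(S)$ for each element of the cell. There is at most one side cell per depth. By induction, the multiset $x_j(S_j)$ is therefore contained in $D_j(S)$, and its multiplicities are at most $L$. In particular $|S_r|\le4L$.

A point of $S_j$ with $i(u)>j$ can fail to enter $S_{j+1}$ in three ways.

* It lies at the final leaf, or in a terminal cell holding at most $L$ elements. There are at most $2L$ such points.
* It lies in a side cell holding at most $L$ elements, whose sibling holds fewer than $L$. The parent of the shallowest such cell contains all these points, so there are at most $2L$.
* It lies in a small cell $B$ holding more than $L$ elements.

For the last case take $S=U_{s\theta}$ with $s\le10$. Monotonicity gives
$$\mathbb E|D_j(U_{20\theta})\cap B|\le\nu_j(B)/(e^{-20}-e^{-L})\le1.$$
Given $u\in S$, this case requires $|D_j(S-u)\cap B|\ge L$. By Lemma 2.2 it has probability at most $e^{1-L}$.

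Set $\omega(u)=0$ if $i(u)=r$. Otherwise set $\omega(u)=\int_0^{10}e^{-s}\Pr[u\in S_{i(u)}]\,ds$, where $S=U_{s\theta}$. Then $\omega(u)\le\theta$ and
$$\omega(U)\ge m(1-11e^{-10})(1-re^{1-L})-4L(r+1)\ge0.95m.$$
The containment above gives
$$\nu_j(B)\ge\omega\{u:i(u)\ge j,\ x_j(u)\in B\}.\tag{2}$$

*Most points are cheap.* For $j<i(u)$, let
$$\rho_j(u)=\omega\{u':i(u')>j,\ x_{j+1}(u')\ge x_{j+1}(u)\}.$$
For every $t$, the points with $\rho_j\le t$ have $\omega$-mass at most $t$. Hence $\sum_{u:\rho_j(u)>1}\omega(u)/\rho_j(u)\le1+\ln m\le L$. By Markov's inequality, the points with $\sum_{j<i(u)}1/\rho_j(u)>1$ have mass at most $r+rL$.

Discard these points, the points with $\omega=0$, and the $\lfloor|U|/20\rfloor$ smallest and largest points of $U$. Mass at least $0.8m$ remains.

*The chain.* Let $u$ be a remaining point that minimizes $i=i(u)$, and let $B$ be its large cell. Since $\nu_i(B)\le2m/3$, inequality (2) gives a remaining $u'$ with $x_i(u')\notin B$. Start at the end of $B$ that separates $x_i(u)$ from $x_i(u')$. This costs at most $2e^{21}$.

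Suppose a cut $y$ separates the two points at level $j+1$, say $x_{j+1}(u)<y\le x_{j+1}(u')$. The heavy-path node $I$ of depth $y$ contains $x_j(u')$ but not $x_j(u)$, so one of its ends separates them. Since $\omega(u')>0$, the point $x_j(u')$ lies in a side cell, and so the walk visited $I$. Therefore $\mathrm{step}(I)=1/\nu_j(I)\le1/\rho_j(u')$.

The steps cost at most $2$ in total, and the end cost is at most $20$. ∎

#### 3.3.3 The *Search* algorithm

To *select with penalty $f$* means to choose from a finite set with probability proportional to $(1-f)_+^{2L}$. This is a relative of the exponential mechanism [MT07] that only returns options with $f<1$. Call $f$ *regular* if $\min f\le1/2$ and at most $4^L$ options have $f<2$.

**Lemma 3.8.** If $f$ is regular and $\|f-\hat f\|_\infty\le\eta\le1/L$, then the two selections satisfy $\mathsf h=O(L\eta)$.

*Proof.* Let $t=(1-f)_+$ and $\hat t=(1-\hat f)_+$. Regularity gives $\|t\|_{2L}\ge1/2$ and $\|t-\hat t\|_{2L}\le2\eta$. By Hölder's inequality,
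$$\|t^L-\hat t^L\|_2\le L\|t-\hat t\|_{2L}\big(\|t\|_{2L}+2\eta\big)^{L-1}\le4e^4L\eta\,\|t^L\|_2.$$
Normalizing the two vectors at most doubles their relative distance. ∎

The following procedure looks for a cheap chain. Before it searches the upper half of the levels, it fixes just enough signs there to guarantee that the lower half can be completed cheaply.

> **Algorithm** $\mathit{Descend}(b,y,a,\Pi)$
>
> **Input:** A cut $y$ at level $b$, a level $a<b$, and prescribed values $\Pi$ for some signs. Only chains that obey $\Pi$ are considered.
>
> 1. Let $W$ be the least cost of a chain from $y$ to level $a$. Write $\langle z\rangle=\min\{5,z/W\}$.
> 2. If $b=a+1$, select a step with penalty $L(\langle\text{cost}\rangle-1)$ and return it.
> 3. Let $c=\lfloor(a+b)/2\rfloor$. For a chain $\chi$ from $y$ to level $c$, let $F(\chi)=\langle\text{cost of }\chi\rangle$ and $G(\chi)=\langle\text{least cost of continuing to level }a\rangle$.
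> 4. A *pattern* $\pi$ is an assignment to $\sigma_c,\dots,\sigma_{c+k-1}$, with $0\le k\le b-c$, that some $\chi$ obeys. Let $\pi^-$ omit $\sigma_{c+k-1}$. With $\chi$ ranging over the chains that obey $\pi$, put
> $$V(\pi)=\min(F+G),\qquad V^+(\pi)=\min F+\max\min\{G,4-F\}.$$
> 5. Select $\pi$ with penalty
> $$f(\pi)=\max\Big\{\tfrac L2\big(V^+(\pi)-1\big),\ 3-3L\big(V^+(\pi^-)-V(\pi^-)\big)\Big\},$$
> omitting the second term when $k=0$.
> 6. Run $\mathit{Descend}(b,y,c,\Pi\cup\pi)$, which arrives at a cut $y'$. Run $\mathit{Descend}(c,y',a,\Pi)$. Return the concatenation.

**Lemma 3.9.** Let $w=\nu$ and $\Gamma=(1+2/L)^{1+\lceil\log(b-a)\rceil}$, which is at most $2$. Suppose $\Gamma W\le m/5$. Then all penalties used by the call are regular, and it returns a chain of cost at most $\Gamma W$. The optima of its two recursive calls sum to at most $(1+2/L)W$.

*Proof.* We use induction on $b-a$. A chain of cost below $5W$ stays on the heavy paths, so its signs determine it. This settles the case $b=a+1$. For larger $b-a$, considering a chain that minimizes $F$ shows that
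$$V^+(\pi)\ge\min\{V(\pi),4\}.\tag{3}$$

*Some pattern has small penalty.* The full pattern of an optimal chain has $V^+=1$, because every other chain that obeys it has $F=5$. Take its shortest initial part $\pi$ with $V^+(\pi)\le1+1/L$. If $\pi$ is nonempty, then $V(\pi^-)=1$ and $V^+(\pi^-)>1+1/L$. In either case $f(\pi)\le1/2$.

*Few patterns have small penalty.* Say that $x$ lies *between* cuts $y_1\le y_2$ if $y_1\le x<y_2$. We use the following fact.

$(*)$ Suppose two heavy-path steps with the same sign arrive at cuts with $x$ between them. Then $g_j(x)$ lies between the cuts they came from, and the sign is "left" exactly when $x<z_j$.

This holds because $x$ belongs to the larger of the two nodes and not to the smaller, on the side given by the sign.

Consider the $O(L^2)$ numbers $t=(1+\frac1{12L})^k/m$ in $[1/m,2m]$. Mark the following points.

* For each $j$, the point $0\in X_{j+1}$.
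* For each $j$ and $t$, the largest depth whose heavy-path node at level $j$ has step cost at most $t$, if one exists. This is a point of $X_{j+1}$.
* For each $t$, the points $y_1-1$ and $y_2$ of $X_0$, where $[y_1,y_2]$ is the interval of cuts with end cost at most $t$, if it is nonempty.
* All iterated images of these points under the maps $g_j$.

There are $O(r^2L^2)$ marks. Suppose no mark lies between two cuts, and a chain of cost at most $m$ leaves the first. Then the same signs define a heavy-path chain from the second, whose cost is at most $1+\frac1{12L}$ times as large. Indeed, the marks ensure that the first step is available and that its cost is at most every $t$ that bounds the original step. By $(*)$, no mark lies between the two new cuts, so the argument repeats. The marks in $X_0$ handle the end cost.

Now let $\pi$ be nonempty with $f(\pi)<2$. By (3), $V(\pi^-)\le V(\pi)<2$. Let $\chi'$ attain $V(\pi^-)$, and let $\chi$ attain the maximum in $V^+(\pi^-)$. Since $V^+(\pi^-)>V(\pi^-)+\frac1{3L}$,
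$$\min\{G(\chi),4-F(\chi)\}>G(\chi')+\tfrac1{3L}.$$
Thus both chains stay on the heavy paths, and $G(\chi)>(1+\frac1{12L})G(\chi')$. A mark must therefore lie between their final cuts. By repeated use of $(*)$, this mark and the length of $\pi^-$ determine $\pi^-$. So there are $O(r^3L^2)\le4^L$ such patterns, and $f$ is regular.

*The cost.* The selected $\pi$ has $V^+(\pi)<1+2/L$. By (3), the first recursive call has optimum $W\min F<(1+2/L)W$. By induction it returns a chain $\chi$ with $F(\chi)\le\Gamma\le2$. Hence $\min F+\min\{G(\chi),2\}\le V^+(\pi)<2$, which gives $\min F+G(\chi)<1+2/L$. This is the claim about the two optima. Induction now gives the bound $\Gamma W$. ∎

Algorithm $\mathit{Search}(w)$ first lets $W$ be the least cost of a full chain. It selects a starting node and one of its ends, with penalty $L(\langle z\rangle-1)$, where $z$ is the least cost of a full chain with that start. It then runs $\mathit{Descend}$ to level $0$, unless it is already there, and outputs the final cut. If any operation is undefined, it outputs $\bot$.

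*Proof of Theorem 3.4.* Consider $\mathit{Search}(\nu)$. Lemma 3.7 gives $W\le C_0$ in the first selection. An option with penalty below $2$ has $\nu(I),\nu(\bar I)\ge1/m$. Each level has at most $m^2$ such sibling pairs, so this penalty is regular. By Lemma 3.9, every execution has three properties:

* the resulting full chain costs at most $3C_0$;
* every selection has optimum $W\le3C_0$;
* these optima sum to $O(L)$, since they sum to $O(1)$ at each depth of the recursion.

Assume (1), and compare $\mathit{Search}(\nu)$ with $\mathit{Search}(\hat\nu)$ after a possible history of the former. By Observation 3.6, the next optimum changes by a factor $1\pm O(L\zeta\sqrt W)$, and every clipped cost $\langle\cdot\rangle$ changes by $O(L\zeta\sqrt W)$. Hence all penalties change by $O(L^2\zeta\sqrt W)=O(\sqrt W/L^2)$.

Lemma 3.8 gives $\mathsf h^2=O(W/L^2)$ for this selection. By Lemma 2.1, the output laws $P$ and $\hat P$ of the two searches satisfy $d_{TV}(P,\hat P)=O(L^{-1/2})$.

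Algorithm $\mathit{Split}_\xi$ computes $\hat\nu$, the law $\hat P$, and $y=\mathrm{CS}(\hat P,\xi)$. It returns $y$ if $y$ is a cut with end cost at most $4C_0$ under $\hat\nu$. Otherwise it returns $\bot$.

When (1) holds, every returned cut has end cost at most $5C_0$ under $\nu$. This proves item 1 with $\gamma=1/(5C_0)$. Moreover, the output equals the cut $\mathrm{CS}(P,\xi)$ except with probability $O(L^{-1/2})\le1/20$ over all the randomness. Markov's inequality gives item 2. ∎

## 4 Query Release

### 4.1 Definitions and Bounds

An algorithm is *$(\alpha,\beta)$-accurate* for a class of queries if, on every database, with probability at least $1-\beta$ all its answers have error at most $\alpha$.

**Theorem 4.1.** Let $0<\alpha<1/2$, $0<\beta\le1/4$ and $0<\varepsilon\le1$.

1. If $X$ is sufficiently large and $\delta\le(128n)^{-2}$, every $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-accurate algorithm for $\mathrm{THRESH}_{X,d}$ has
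$$n=\Omega\left(\frac{\sqrt{d\log^*|X|}}{\alpha\varepsilon}\right).$$
2. For $|X|\ge2$ and $0<\delta<1$, such an algorithm exists with
$$n=\frac{\sqrt{d\log^*|X|}+d^{1/4}\log^*|X|}{\varepsilon}\cdot\operatorname{poly}\left(\frac1\alpha,\ \log\frac{d\log^*|X|}{\beta\delta}\right).$$

*Proof of item 1.* Given $n'=\lfloor2\alpha n\rfloor+1$ rows, pad them to $n$ with copies of $(\max X,\dots,\max X)$ and release the thresholds. For each attribute, output the least $a$ whose estimated count is at least $n'/2$. When the release is accurate, all counts have error below $n'/2$, so this is an interior point of the original rows. Theorem 3.2 gives $n'\ge\sqrt{dq}/(64\varepsilon)\ge2$, and then $n'\le4\alpha n$. ∎

By [BNSV15, Theorem 3.2], solving one interior point problem with probability $3/4$ takes $\Omega(\log^*|X|)$ samples when $\varepsilon<1/4$ and $\delta\le1/(50n^2)$. Together with item 1, this proves Theorem 1.2. Item 2, which implies Theorem 1.3, needs one more tool.

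### 4.2 Answering Many Subsampling Queries

Regard a database as a set of $n$ rows, each carrying its index. A *subsampling query* is a randomized algorithm $\mathcal A$ that maps sets of rows to $Y\cup\{\bot\}$, for a finite set $Y$. Define $v(U)\in\mathbb R^Y$ by $v(U)_y=\Pr[\mathcal A(U_p)=y]$. We would like to release the most likely answer whenever it is very likely.

> **Algorithm** $\mathit{Filter}$
>
> **Parameters:** $T,p,\alpha,\lambda,K$, and $\kappa_0=\alpha/(20T)$.
>
> Let $U$ be the set of all rows. For each of at most $T$ adaptively chosen queries:
>
> 1. Let $\mu(U)=\max_yv(U)_y$. *Accept* with probability $\frac12\exp\big(-4\lambda(0.9-\mu(U))_+\big)$.
> 2. On acceptance, output a maximizing $y$. Otherwise output $\bot$.
> 3. Secretly and independently delete each $i\in U$ with probability
> $$\kappa_i(U)=\kappa_0+K\|\partial_iv(U)\|^2+K^2\sum_{i'\in U-i}\|\partial_{ii'}v(U)\|^2.$$

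**Theorem 4.2.** There are constants $C',c'>0$ such that the following holds. Let $0<\alpha\le1$, $\lambda\ge1$ and $K=C'\lambda^4$, and suppose
$$Kp\le c'\min\big\{\alpha n/T,\ (\alpha/T)^{1/4}\big\}.\tag{4}$$
Then $\mathit{Filter}$ is $(1/2,O(Te^{-\lambda}))$-differentially private. With probability at least $1-e^{-\alpha n/20}$, it deletes at most $\alpha n/4$ rows.

*Proof.* Condition (4) gives $Kp\le c'$ and $K^4p^4\le\kappa_0$.

**Utility.** By Lemma 2.3, each $\kappa_i$ is at most $1/2$, and
$$\sum_i\kappa_i\le n\kappa_0+2Kp+8K^2p^2\le\alpha n/(10T).$$
So the number $N$ of deletions satisfies $\mathbb Ee^N\le e^{(e-1)\alpha n/10}$. Markov's inequality gives the claim.

**Privacy of one round.** Fix $u\in U$, and compare a round on $U$ with a round on $U-u$. For $i\ne u$, put
$$\Delta_i=\big(\sqrt{\kappa_i(U)}-\sqrt{\kappa_i(U-u)}\big)^2.$$
Omitting the term $i'=u$ from $\kappa_i(U)$ changes its square root by at most
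$$K^2\|\partial_{ui}v\|^2/(2\sqrt{\kappa_0})\le2\|\partial_{ui}v\|,$$
since $\|\partial_{ui}v\|\le4p^2$. For the remaining terms, use $\partial_Rv(U)-\partial_Rv(U-u)=\partial_{R+u}v(U)$ and the triangle inequality. This gives
$$\Delta_i=O\Big(K\|\partial_{ui}v\|^2+K^2\sum_{i'\ne u,i}\|\partial_{uii'}v\|^2\Big).$$
By Lemma 2.3, the third-order terms sum to $O(K^2p^4)=O(\kappa_0/K)$ over all $i$. The second-order terms sum to $O(\kappa_u/K)$, by the definition of $\kappa_u=\kappa_u(U)$. Therefore
$$\sum_i\Delta_i=O(\kappa_u/K),\qquad\max_i\Delta_i=O(\kappa_0/K).$$
The logarithm of the acceptance probability changes by at most $4\lambda\|\partial_uv\|\le4\lambda\sqrt{\kappa_u/K}$.

Thus the acceptance coin and the other rows' deletion coins have pairs of biases $a,a'\le1/2$ that satisfy
$$|a/a'-1|=O(\lambda/\sqrt K),\qquad\sum_{\text{coins}}(\sqrt a-\sqrt{a'})^2=O(\lambda^2\kappa_u/K).\tag{5}$$

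**Privacy of the whole run.** Fix the coins used to choose the queries. Let $P$ be the run with $u$, and $Q$ the run without it. In $Q$, keep a phantom copy of $u$ that affects nothing, and delete it with the probability that $P$ would use. Record all acceptance and deletion coins. Stop both runs early in either of two cases.

* A round accepts while the remaining rows other than $u$ have $\mu\le0.6$. One row changes each $v_y$ by at most $p\le0.05$, so this has probability at most $Te^{-\lambda}$ in either run.
* The row $u$ has survived rounds whose values $\kappa_u$ sum to more than $\lambda$. This has probability at most $e^{-\lambda}$, because $\mathbf 1[u\text{ survives}]\,e^{\sum\kappa_u}$ is a supermartingale.

Until a stop, every accepted answer has $v_y>1/2$ both with and without $u$. So the record determines the same outputs and queries in both runs. Once $u$ is deleted, the runs use identical coins. Along every record, the sums in (5) therefore total $O(\lambda^3/K)$.

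Put $t=8\lambda$. For a single coin, let $1+Z$ be its likelihood ratio. Then $\mathbb E_QZ=0$, and (5) gives $|Z|\le1/(t+1)$ when $C'$ is large. Hence
$$\mathbb E_P(1+Z)^t=\mathbb E_Q(1+Z)^{t+1}\le1+O(t^2\mathbb E_QZ^2)\le\exp\big(O(t^2(\sqrt a-\sqrt{a'})^2)\big).$$
Multiplying these conditional bounds gives $\mathbb E_P(P/Q)^t\le e^{O(\lambda^5/K)}\le e^\lambda$. So $\Pr_P[P/Q>e^{1/4}]\le e^{-\lambda}$, and the same holds with $P$ and $Q$ exchanged.

Adding or removing a row thus satisfies the privacy inequality with parameters $(1/4,O(Te^{-\lambda}))$. Replacing a row consists of two such changes. ∎

### 4.3 Releasing Thresholds on All Attributes

*Proof of Theorem 4.1, item 2.* First take $\varepsilon=1$. Replace each entry $D_{ij}$ by the pair $(D_{ij},i)$, ordered lexicographically. The values of each attribute are now distinct points of a domain $X_0$ with $r=O(\log^*|X|+\log^*n)$. Set
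$$L=\lceil10\log n\rceil,\qquad\theta=\frac{4CrL}{\alpha n},\qquad h=\Big\lceil\frac{\ln(4/\alpha)}\gamma\Big\rceil,\qquad T=4\lambda d2^h,$$
where the integer $\lambda$ is a sufficiently large multiple of $\lceil\log(nd/\alpha\beta\delta)\rceil$. Let $p=O(rL^{13}/(\alpha n))$ be the rate from Theorem 3.4. That theorem applies to every set of between $\alpha n/4$ and $n$ values.

> **Algorithm** $\mathit{Release}$
>
> 1. Start one instance of $\mathit{Filter}$, shared by all attributes.
> 2. For each attribute, split $X_0$ recursively to depth $h$. To split an interval, ask $\mathit{Filter}$ to apply $\mathit{Split}_\xi$ to the sampled values in that interval. Repeat with fresh seeds, at most $4\lambda$ times, until it accepts. Split at the returned cut, or make a trivial split if no cut inside the interval is returned.
> 3. Estimate the number of original rows below each cut, using the Gaussian mechanism with parameters $(1/2,\delta/2)$.
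> 4. Answer each threshold query using the nearest cut below it.

Since $2^h=\operatorname{poly}(1/\alpha)$, both (4) and $\theta\le1/L$ hold once
$$n\ge(\sqrt{dr}+d^{1/4}r)\operatorname{poly}(\lambda/\alpha).$$
This is satisfied by an $n$ of the stated form.

**Privacy.** By Theorem 4.2 and composition, $\mathit{Release}$ is $(1,\delta)$-differentially private.

**Utility.** While an interval holds at least $\alpha n/4$ undeleted rows, each attempt accepts with probability at least $1/4$, by item 2 of Theorem 3.4. An attempt accepts an answer with $v_y\le1/2$ with probability at most $e^{-\lambda}$. By item 1 of that theorem, every other accepted answer is $\gamma$-balanced.

So, except with probability $2Te^{-\lambda}$, every interval either falls below $\alpha n/4$ undeleted rows or receives a balanced split. After $h$ splits, each interval holds at most $\alpha n/4$ undeleted rows. By Theorem 4.2 it then holds at most $\alpha n/2$ original rows, except with probability $e^{-\alpha n/20}$.

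The counts in Step 3 have $\ell_2$-sensitivity $O(\sqrt{d2^h})$. With probability at least $1-\beta/2$, all their errors are $O(\lambda\sqrt{d2^h})\le\alpha n/2$. Hence the algorithm is $(\alpha,\beta)$-accurate.

**Smaller $\varepsilon$.** We use the secrecy-of-the-sample lemma of [BNSV15]. Running a $(1,\delta)$-private algorithm on $n_0$ rows drawn with replacement from $n\ge2n_0$ rows is $(6n_0/n,\ 4e^{6n_0/n}\delta n_0/n)$-private. Take $n_0$ as above for accuracy $(\alpha/2,\beta/2)$, and take $n\ge12n_0/\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality, sampling changes some answer by more than $\alpha/2$ with probability at most $2de^{-n_0\alpha^2/2}\le\beta/2$. ∎

### 4.4 Discussion and Open Questions

For $d<(\log^*|X|)^2$, our bounds differ by a factor of up to $\tilde O((\log^*|X|)^{1/4})$. The extra term comes only from the second condition in (4), which limits interactions between pairs of rows. We do not know whether it is needed.

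The upper bound also loses powers of $\log d$, which outweigh the gain when $d$ is exponential in $\log^*|X|$. The lower bound has no such loss. Finally, our algorithm is not computationally efficient, and we have not optimized its dependence on $\alpha$.
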